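# The classical limit of the generalized transversality conditions in the Hahn quantum variational calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the extremals of the Hahn quantum adjustment model, with a convex cost on the free end-points, converge to the classical minimizer as $(q,\omega)\to(1,0)$. The answer depends on the path. Convergence holds below an explicit curve determined by the target, and this curve is sharp for every periodic Gevrey target that is not a trigonometric polynomial. For analytic periodic targets the threshold is a parabola $\omega^2=\kappa(1-q)$. Beyond the threshold, the transversality conditions acquire a defect that can take any real value.

**Keywords:** Hahn's difference operator; Jackson–Nörlund integral; natural boundary conditions; adjustment model; classical limit.

**AMS Subject Classification:** 39A13, 49K05, 41A30, 41A60.

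## 1. Introduction

In the calculus of variations, a problem with free end-points leads to two kinds of necessary conditions. The Euler–Lagrange equation produces a family of curves, and the transversality conditions select a member of that family. A discrete model that approximates a continuous one should reproduce both.

The Hahn quantum calculus [1, 8] replaces the derivative by
$$D_{q,\omega}[y](t)=\frac{y(qt+\omega)-y(t)}{(q-1)t+\omega},\qquad t\ne\omega_0:=\frac{\omega}{1-q},$$
where $q\in\,]0,1[$ and $\omega\ge0$. Its variational theory began in [11]. Malinowska and Martins [10] obtained the transversality conditions for Lagrangians depending on the free end-points. They applied them to a model in which an economic agent adjusts an output to a target $g$ over a period $[0,T]$, and they noted that their *equations* reduce to the classical ones as $(q,\omega)\to(1,0)$.

We ask whether the *solutions* converge as well. The difficulty is that $\omega_0$ may tend to infinity. The Hahn problem then involves the target on the long interval $[0,\omega_0]$, far beyond the horizon $T$.

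Let $\mu>0$ be the speed of adjustment of the classical model. Let $A_g(\nu)$ be the uniform distance from $g$ to the entire functions of exponential type at most $\nu$ that are bounded on $\mathbb R$. Put
$$\Omega_g(q):=\inf_{\nu>0}\Big\{\frac{2\pi}{\nu}+\frac{1-q}{\mu}\log^+\frac1{A_g(\nu)}\Big\}.\tag{1}$$
We prove that the extremals converge to the classical minimizer if $\omega\le\theta\,\Omega_g(q)$ with $\theta<1$. If $g$ is periodic, of Gevrey class, and not a trigonometric polynomial, then convergence fails along suitable sequences with $\omega\sim\theta\,\Omega_g(q)$, for each $\theta\geq1$. We also find all possible limits. For a periodic target whose maximal strip of analyticity is $|\operatorname{Im}t|<d$, the threshold is
$$\frac{\omega^2}{1-q}=\frac{8\pi d}{\mu}.$$

The closest results known to us keep $\omega_0$ bounded. Duval and Roques [5, Théorème 2] prove that canonical solutions of Fuchsian $(q,\omega)$-difference systems with $q>1$ converge as $(q,\omega)\to(1,0)$, assuming that $\omega/(q-1)$ has a finite positive limit. They also observe path dependence in the different limit $(q,\omega)\to(q_0,0)$ with $q_0>1$. Selvi and Sağlam [13] study the classical limit of Hahn curves with $\omega_0$ fixed.

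Our proofs borrow three ideas from numerical analysis: modified differential equations [9], aliasing in the trapezoidal rule [14], and the control of quadrature errors by the distance to band-limited functions [3].

Section 2 collects the notation and the known results that we need. In Section 3 we describe the possible limits (Theorem 3.5), prove convergence below the curve (1) (Theorem 3.7), and show that the curve is sharp (Theorem 3.10). Section 4 contains examples, and Section 5 gives conclusions and open questions.

## 2. Preliminaries

We write $D=D_{q,\omega}$, with $Dy(\omega_0)=y'(\omega_0)$, and
$$\delta=1-q,\qquad\varepsilon=-\log q,\qquad\tau=2\pi/\varepsilon,\qquad[n]_q=\frac{1-q^n}{1-q}.$$
Thus $\varepsilon\sim\delta$ as $q\to1$. We also put
$$\sigma(t)=qt+\omega,\qquad y^\sigma=y\circ\sigma,\qquad h(t)=\sigma(t)-t=\delta(\omega_0-t).$$
Then $h^\sigma=qh$, $y^\sigma=y+hDy$ and $D[yz]=(Dy)z+y^\sigma Dz$.

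The Jackson–Nörlund integral is
$$\int_a^b\varphi\,d_{q,\omega}t=h(a)\sum_{n\ge0}q^n\varphi(\sigma^n(a))-h(b)\sum_{n\ge0}q^n\varphi(\sigma^n(b)).\tag{2}$$
For functions continuous at $\omega_0$ it is inverse to $D$, in the sense of the fundamental theorem of calculus [1].

Let $I=[0,\max(T,\omega_0)]$. The set $[0,T]_{q,\omega}$ consists of $\omega_0$ and the forward $\sigma$-orbits of $0$ and $T$. The space $\mathcal Y^1$ consists of those $y:I\to\mathbb R$ for which $y$ and $Dy$ are bounded on $[0,T]$ and continuous at $\omega_0$.

**Theorem 2.1** ([10]). *Write $\{y\}(t)=(t,y^\sigma(t),Dy(t),y(0),y(T))$. Under the regularity hypotheses of [10], a local extremizer of $\int_0^TL\{y\}\,d_{q,\omega}t$ with free end-points satisfies $D[\partial_3L\{y\}]=\partial_2L\{y\}$ on $[0,T]_{q,\omega}$, and*
$$\partial_3L\{y\}(0)=\int_0^T\partial_4L\{y\}\,d_{q,\omega}t,\qquad\partial_3L\{y\}(T)=-\int_0^T\partial_5L\{y\}\,d_{q,\omega}t.$$

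Let $B_\nu$ be the space of entire functions of exponential type at most $\nu$ that are bounded on $\mathbb R$. It is complete in the norm $\|p\|=\sup_{\mathbb R}|p|$, and $A_g(\nu)=\inf_{p\in B_\nu}\|g-p\|$.

**Lemma 2.2** ([2, Chapters IV–V]).

1. *If $p\in B_\nu$, then $|p(z)|\le\|p\|e^{\nu|\operatorname{Im}z|}$ and $|p'(z)|\le\nu\|p\|e^{\nu|\operatorname{Im}z|}$.*
2. *If $g$ is bounded and uniformly continuous, then $A_g(\nu)\to0$ as $\nu\to\infty$.*
3. *If $g,g',\dots,g^{(n)}$ are bounded and continuous, then $A_g(\nu)=O(\nu^{-n})$.*
4. *If $g$ is bounded and holomorphic for $|\operatorname{Im}t|<d$, then $A_g(\nu)=O(e^{-d\nu})$.*

**Lemma 2.3** (Abel–Plana formula [12, Chapter 8]). *If $H$ is holomorphic near $\{\operatorname{Re}z\ge0\}$ and $|H(z)|\le Ce^{-c\operatorname{Re}z}$ there, with $c>0$, then*
$$\sum_{n\ge1}H(n)=\int_0^\infty H(z)\,dz-\frac{H(0)}2+i\int_0^\infty\frac{H(iv)-H(-iv)}{e^{2\pi v}-1}\,dv.$$

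**Lemma 2.4** (van der Corput [7, Theorem 2.9]). *Let $l\ge1$ be an integer. Let $\varphi$ be real and smooth on an interval $J\subset\,]N,2N]$, with $|\varphi^{(j)}|\asymp FN^{-j}$ for $1\le j\le l+2$. Then*
$$\sum_{n\in J}e^{2\pi i\varphi(n)}=O\Big(N\big(F/N^{l+2}\big)^{1/(2^{l+2}-2)}+N/F\Big).$$

## 3. Main results

Fix $T>0$, $\alpha>0$, $\rho\in\mathbb R$, a convex function $S\in C^1(\mathbb R^2)$, and a bounded uniformly continuous target $g:\mathbb R\to\mathbb R$. The discount factor is
$$w(t)=\prod_{n\ge0}\frac{1+\rho q^nh(t)}{1+\rho q^n\omega},\qquad\text{so that}\quad w(0)=1,\quad Dw=-\rho w^\sigma.$$
For $(q,\omega)$ near $(1,0)$ we consider
$$\mathcal L[y]=\int_0^T\Big(\frac w2\big[\alpha(y^\sigma-g^\sigma)^2+(Dy)^2\big]+\frac1TS(y(0),y(T))\Big)d_{q,\omega}t.\tag{3}$$
For $S=0$ and $\rho=r-1$, this is a constant multiple of the adjustment model of [10]. The end-point penalties used in [10] are also admissible choices of $S$.

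**Definition 3.1.** An *extremal* of (3) is a function $y\in\mathcal Y^1$ satisfying the conditions of Theorem 2.1, namely
$$D[wDy]=\alpha w(y^\sigma-g^\sigma)\quad\text{on }[0,T]_{q,\omega},\tag{4}$$
$$Dy(0)=\partial_1S(y(0),y(T)),\qquad w(T)Dy(T)=-\partial_2S(y(0),y(T)).\tag{5}$$
Extremals that agree on $[0,T]_{q,\omega}$ are identified.

**Remark 3.2.** Equation (4) reads $D^2y-\rho Dy=\alpha(1+\rho h)(y^\sigma-g^\sigma)$. The coefficient of $Dy$ is printed with the opposite sign in [10].

The weights in (2) are nonnegative when $a\le\omega_0\le b$ (see [4]). If $\omega_0>T$ and $T$ is not on the orbit of $0$, some weights in (3) are negative. For this reason we speak of extremals rather than minimizers.

Let $\lambda_-<0<\lambda_+$ be the roots of $\lambda^2-\rho\lambda-\alpha$, and put
$$\Delta=\lambda_+-\lambda_-,\qquad\mu=-\lambda_-=\lambda_+-\rho=\tfrac12\big(\sqrt{\rho^2+4\alpha}-\rho\big).$$
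For $\xi\in\mathbb R$, let $y_\xi$ be the minimizer on $H^1(0,T)$ of the strictly convex and coercive functional
$$\frac12\int_0^Te^{-\rho t}\big[\alpha(y-g)^2+y'^2\big]dt+S(y(0),y(T)+\xi)-\mu\xi e^{-\rho T}y(T).$$
Equivalently, $y_\xi$ is the unique solution of
$$y''-\rho y'=\alpha(y-g),\tag{6}$$
$$y'(0)=\partial_1S(y(0),y(T)+\xi),\qquad e^{-\rho T}\big(y'(T)-\mu\xi\big)=-\partial_2S(y(0),y(T)+\xi).\tag{7}$$
The classical minimizer is $y_0$.

**Definition 3.3.** Along a sequence $(q,\omega)\to(1,0)$, the extremals $y$ *converge with defect $\xi$* if
$$\sup_{t\in[0,T]_{q,\omega},\ t<T}\big(|y(t)-y_\xi(t)|+|Dy(t)-y_\xi'(t)|\big)\to0,$$
$$y(T)\to y_\xi(T)+\xi,\qquad Dy(T)\to y'_\xi(T)-\mu\xi.$$
If $\xi=0$, we say that they *converge to the classical minimizer*.

The limits in this definition determine $\xi$. From now on, $c$ and $C$ denote positive constants independent of $q$ and $\omega$.

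We first construct two solutions of the homogeneous equation on a complex disc of radius comparable to $1/\delta$.

**Lemma 3.4.** *There is $c_0>0$ such that $D[wDu]=\alpha wu^\sigma$ has two holomorphic, zero-free solutions $u_\pm$ on the disc $|h(t)|\le c_0$, with*
$$\frac{u_\pm'}{u_\pm}=\lambda_\pm+O(\delta+|h|),\qquad m_\pm:=\frac{Du_\pm}{u_\pm}=\lambda_\pm+O(\delta+|h|).$$
*They are real for real $t$ and, as functions of $h$, do not depend on $\omega$. On the same disc, $w'/w=-\rho+O(|h|)$.*

*Proof.* The last assertion follows from $w'/w=-\delta\sum_n\rho q^n/(1+\rho q^nh)$.

For $Y=(u,Du)^{\mathsf T}$ the equation becomes $DY=MY$, where
$$M(h)=\begin{pmatrix}0&1\\ \alpha(1+\rho h)&\rho+\alpha h(1+\rho h)\end{pmatrix},\qquad\det(\mathrm{Id}+hM)=1+\rho h.$$
The product
$$\Phi(h)=(\mathrm{Id}+hM(h))^{-1}(\mathrm{Id}+qhM(qh))^{-1}\cdots$$
is holomorphic and invertible for $|\rho h|<1$, and it satisfies $D\Phi=M\Phi$. We derive a differential equation for $\Phi$.

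Let $r_0=1/(1+|\rho|)$, and let $\mathcal W$ be the Banach algebra of matrix series $\sum a_kh^k$ with norm $\sum|a_k|r_0^k$. Since $Dh^k=-(1-q^k)h^{k-1}$, the operator $D$ has norm at most $1/r_0$ on $\mathcal W$. Composition with $\sigma$ has norm $1$.

For a polynomial $\varphi$, Newton's interpolation formula at the nodes $\sigma^j(t)=t+[j]_qh$ is
$$\varphi(z)=\sum_{n\ge0}\frac{D^n\varphi(t)}{[1]_q\cdots[n]_q}\prod_{j<n}(z-\sigma^j(t))$$
(cf. [6]). Differentiating at $z=t$ gives
$$\varphi'(t)=\sum_{n\ge1}\frac{(-h)^{n-1}}{[n]_q}D^n\varphi(t).\tag{8}$$
For $|h|<r_0$ both sides are continuous in $\varphi\in\mathcal W$. Hence (8) holds on $\mathcal W$, and in particular for $\Phi$.

We have $D^n\Phi=M_n\Phi$, where $M_1=M$ and $M_{n+1}=DM_n+M_n^\sigma M$. Thus $\|M_n\|_{\mathcal W}\le C_0^n$ with $C_0=1/r_0+\|M\|_{\mathcal W}$. By (8), uniformly in $q$,
$$\Phi'=\big(M(0)+O(|h|)\big)\Phi\qquad\text{for }|h|\le1/(2C_0).\tag{9}$$

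Take $c_0\le1/(4C_0)$. Let $Y$ be the combination of the columns of $\Phi$ that equals $(1,\lambda_+)^{\mathsf T}$ at $t_1=\omega_0-2c_0/\delta$, and put $z=Y_2/Y_1-\lambda_+$. As long as $|z|\le\Delta/4$, equation (9) gives
$$z'=-\Delta z-z^2+O(|h|).$$
The segment from $t_1$ to a point $t$ with $|h(t)|\le c_0$ makes an angle of at most $\pi/6$ with the positive real axis. Along this segment, the upper derivative of $|z|$ with respect to arc length is therefore at most $-\Delta|z|/2+C|h|$. If $c_0$ is small, $|z|$ never reaches $\Delta/4$, and
$$|z(t)|\le C\int_0^\infty e^{-\Delta v/2}(|h(t)|+\delta v)\,dv=O(|h(t)|+\delta).$$
Since $Y\neq0$ and $z$ is bounded, $u_+:=Y_1$ has no zeros. The first row of (9) gives the estimate for $u_+'/u_+$.

For $u_-$ we start from $(1,\lambda_-)^{\mathsf T}$ at $\omega_0+2c_0/\delta$ and move to the left. ∎

For $(q,\omega)$ near $(1,0)$ this disc contains $I$. We rescale the solutions so that $u_\pm(0)=1$.

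### 3.1. The limit of the natural boundary conditions

Define
$$Q_\pm(t)=\int_0^tw\,u_\pm^\sigma\,g^\sigma\,d_{q,\omega}s,$$
$$R[g]=Q_+(T)-\int_0^Te^{\mu t}g(t)\,dt,\qquad\xi_{q,\omega}=\frac{\alpha e^{-\mu T}}{\Delta}R[g].$$
We regard $R$ as a linear functional on bounded continuous functions.

**Theorem 3.5** (Possible limits). *For $(q,\omega)$ near $(1,0)$, problem (3) has exactly one extremal. Along a sequence $(q,\omega)\to(1,0)$:*

1. *the extremals converge with defect $\xi\in\mathbb R$ if and only if $\xi_{q,\omega}\to\xi$;*
2. *if $|\xi_{q,\omega}|\to\infty$, then $|y(0)|+|y(T)|\to\infty$;*
3. *if $\omega_0$ stays bounded, then $\xi_{q,\omega}\to0$.*

*Proof.* Put $v=Dy$ and $V_\pm=wu_\pm(v-m_\pm y)$. Since $m_+\ne m_-$ on $I$, the map $(y,v)\mapsto(V_+,V_-)$ is invertible. By the product rule, (4) implies
$$DV_\pm=-\alpha wu_\pm^\sigma g^\sigma.$$
Both systems determine the value of $(y,v)$ at $\sigma(t)$ from its value at $t$, so they are equivalent away from $\omega_0$. Continuity at $\omega_0$ then forces
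$$V_\pm(t)=V_\pm(0)-\alpha Q_\pm(t),\qquad t\in[0,T]_{q,\omega}.\tag{10}$$
Conversely, for any constants $V_\pm(0)$, formula (10) taken on all of $I$ defines a solution $y\in\mathcal Y^1$ of (4). Indeed, $(y,v)$ is differentiable at $\omega_0$ by the fundamental theorem, and the equations hold there by passage to the limit.

Let $\mathbf y=(y(0),y(T))$ and $\mathbf p=(-v(0),w(T)v(T))$. At $t=T$, the relations (10) read
$$\mathbf p_1+u_\pm(T)\mathbf p_2=-m_\pm(0)y(0)+w(T)u_\pm(T)m_\pm(T)y(T)-\alpha Q_\pm(T).$$
Since $u_\pm(T)\to e^{\lambda_\pm T}$, we can solve them in the form $\mathbf p=K\mathbf y-J\mathbf Q$, where $\mathbf Q=(Q_+(T),Q_-(T))$. Here $K\to K_0$, and $J$ tends to an invertible matrix.

The boundary values of any solution of $u''-\rho u'=\alpha u$ satisfy the limiting relations with $\mathbf Q=0$. Hence, for $\mathbf y=(u(0),u(T))\ne0$,
$$\mathbf y\cdot K_0\mathbf y=\big[e^{-\rho t}uu'\big]_0^T=\int_0^Te^{-\rho t}(u'^2+\alpha u^2)\,dt>0.$$
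Conditions (5) become
$$K\mathbf y+\nabla S(\mathbf y)=J\mathbf Q.\tag{11}$$
The left side is continuous and strongly monotone, uniformly for $(q,\omega)$ near $(1,0)$. It is therefore a bijection of $\mathbb R^2$ with a uniformly Lipschitz inverse. This proves existence and uniqueness. Assertion 2 follows as well, because by (11) a bound on $\mathbf y$ gives a bound on $\mathbf Q$.

By Lemma 3.4, $wu_\pm^\sigma\to e^{(\lambda_\pm-\rho)t}$ locally uniformly, and $wu_-^\sigma\le Ce^{-\lambda_+t/2}$ on $I$. If $t\in[0,T]_{q,\omega}$ and $t<T$, then $Q_\pm(t)$ is a Riemann sum over $[0,t]$, possibly with countably many terms, whose mesh tends to zero. Thus, uniformly in such $t$,
$$Q_\pm(t)-\int_0^te^{(\lambda_\pm-\rho)s}g(s)\,ds\to0.\tag{12}$$
The same applies to $t=T$ when $\omega_0\le T$. Otherwise $Q_\pm(T)$ is a difference of Riemann sums over $[0,\omega_0]$ and $[T,\omega_0]$. By the exponential bound, (12) always holds for $Q_-(T)$. It holds for $Q_+(T)$ when $\omega_0$ is bounded, which proves assertion 3.

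Suppose now that $\xi_{q,\omega}\to\xi\in\mathbb R$. Then $\mathbf Q$ converges, and so do $\mathbf y$ and $\mathbf p$. Let $y^*$ solve (6) with the limiting initial data. The functions
$$V^*_\pm=e^{(\lambda_\pm-\rho)t}(y^{*\prime}-\lambda_\pm y^*)$$
have derivatives $-\alpha e^{(\lambda_\pm-\rho)t}g$. By (10) and (12), $(y,v)-(y^*,y^{*\prime})\to0$ uniformly for $t\in[0,T]_{q,\omega}$ with $t<T$, while
$$V_-(T)\to V_-^*(T),\qquad V_+(T)\to V_+^*(T)-\Delta e^{\mu T}\xi.$$
The last two limits say that $y(T)\to y^*(T)+\xi$ and $v(T)\to y^{*\prime}(T)-\mu\xi$. Passing to the limit in (5) gives (7), so $y^*=y_\xi$.

The converse in assertion 1 follows by taking subsequences along which $\xi_{q,\omega}$ converges in $[-\infty,\infty]$. ∎

### 3.2. A summation formula

It remains to study $R[g]$ when $x:=\omega_0\to\infty$. Note that $\varepsilon x\sim\omega\to0$. For $|s|\le c_0/(2\delta)$ put
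$$f(s)=\frac{w(x-s/q)\,u_+(x-s)}{w(x)\,u_+(x)}.$$
By Lemma 3.4, $f$ does not depend on $\omega$. It is holomorphic, has no zeros, and is positive for real $s$. Moreover,
$$f(0)=1,\qquad\frac{f'(s)}{f(s)}=-\mu+O\big(\delta(1+|s|)\big).\tag{13}$$
Let $\Lambda$ be a bound for $|f'/f|$ that is independent of $q$.

For a bounded continuous function $p$, set
$$G(s)=f(s)p(x-s),\qquad\Sigma_p(a)=\varepsilon\sum_{n\ge1}q^na\,G(q^na).$$
Substituting in (2) gives
$$Q_+(T)=\frac{\delta\,w(-\omega/q)}{q\varepsilon}\cdot\frac{\Sigma_g(x)-\Sigma_g(x-T)}{f(x)},\tag{14}$$
and the first factor tends to $1$.

**Lemma 3.6.** *Fix $j\in\{0,1\}$ and $0<\beta<j+1$. Let $a>0$, and suppose that $\varepsilon$ and $\varepsilon a$ are sufficiently small. Then $|\Sigma_p(a)|\le C\|p\|$. If $p\in B_\nu$, then*
$$\Big|\Sigma_p(a)-\sum_{|m|\le j}\int_0^aG(s)\Big(\frac sa\Big)^{im\tau}ds\Big|\le C\|p\|\cdot\begin{cases}\varepsilon af(a)&\text{if }\nu a\le\beta\tau,\\ f(\beta\tau/\nu)&\text{if }\nu a>\beta\tau.\end{cases}$$
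*The constants do not depend on $x$, $a$, $\nu$ or $p$.*

*Proof.* On $[0,a]$ we have $-\Lambda\le f'/f\le-\mu/2$. In particular $\varepsilon sf(s)\le C\int_s^{s/q}f$ for $s=q^na$, $n\ge1$. This gives the first bound.

Suppose that $\nu a\le\beta\tau$. We apply Lemma 2.3 to $H(z)=\varepsilon aq^zG(aq^z)$. Fix $b$ with $2\pi\beta<b<2\pi(j+1)$. Then $\varepsilon(1+(\Lambda+\nu)a)\le b$ when $\varepsilon$ and $\varepsilon a$ are small.

Integrating $f'/f$ along the circle $|s|=a$ gives $|f(aq^{iv})|\le f(a)e^{\Lambda a\varepsilon|v|}$. Also $|\operatorname{Im}(aq^{iv})|\le a\varepsilon|v|$. By Lemma 2.2,
$$|H(iv)|+|H'(iv)|\le C\|p\|\,\varepsilon af(a)\,e^{b|v|}.$$
Hence both $H(0)$ and
$$\int_0^\infty\big(H(iv)-H(-iv)\big)\frac{e^{-2\pi jv}}{e^{2\pi v}-1}\,dv$$
are $O(\|p\|\varepsilon af(a))$. Since $\int_0^\infty H=\int_0^aG$, this settles the case $j=0$.

For $j=1$ we write
$$\frac1{e^{2\pi v}-1}=e^{-2\pi v}+\frac{e^{-2\pi v}}{e^{2\pi v}-1}.$$
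Rotating the paths of integration, the two additional terms become
$$\pm i\int_0^\infty H(\pm iv)e^{-2\pi v}dv=\int_0^\infty H(z)e^{\pm2\pi iz}dz=\int_0^aG(s)\Big(\frac sa\Big)^{\mp i\tau}ds.$$

If $\nu a>\beta\tau$, choose $n$ with $a'=q^na\in\,]q\beta\tau/\nu,\beta\tau/\nu]$ and apply the previous case to $a'$. We have $(s/a')^{i\tau}=(s/a)^{i\tau}$. The omitted terms and the omitted parts of the integrals are bounded by $C\|p\|\int_{a'}^af\le C\|p\|f(\beta\tau/\nu)$. ∎

### 3.3. Sufficient condition for convergence

In (1) we use the convention $\log^+(1/0)=+\infty$.

**Theorem 3.7** (Convergence below the critical curve). *Let $0<\theta<1$. If $(q,\omega)\to(1,0)$ with $\omega\le\theta\,\Omega_g(q)$, then the extremals of (3) converge to the classical minimizer.*

*Proof.* By Theorem 3.5 we may assume that $x\to\infty$, and we must show that $R[g]\to0$. Choose $\beta<1$, $\zeta>1$ and $\mu'>\mu$ such that
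$$\beta/\zeta>\theta,\qquad\eta:=1-\theta\mu'/\mu>0.$$
By (13), $f(x-t)/f(x)\to e^{\mu t}$ uniformly on $[0,T]$. Eventually we also have $f(s)/f(x)\le e^{\mu'(x-s)}$ for $0\le s\le x$. Formula (14) and Lemma 3.6 with $j=0$ therefore give
$$|R[p]|\le\|p\|\cdot\begin{cases}o(1)&\text{if }p\in B_\nu,\ \nu x\le\beta\tau,\\ Ce^{\mu'(x-\beta\tau/\nu)}&\text{if }p\in B_\nu,\ \nu x>\beta\tau,\\ Ce^{\mu'x}&\text{for every bounded continuous }p.\end{cases}\tag{15}$$

Put $\nu_i=\zeta^i\beta\tau/x$, so that $\nu_0\to\infty$. Let $n$ be the first index with $\nu_n\ge\tau$. Write $A_i=A_g(\nu_i)$, and choose $p_i\in B_{\nu_i}$ with $\|g-p_i\|\le2A_i$. We use Bernstein's decomposition
$$g=p_0+\sum_{i<n}(p_{i+1}-p_i)+(g-p_n).$$
If $A_i=0$ for some $i$, then $p_i=g$ and the subsequent terms vanish, so we may disregard them.

The first case of (15) gives $R[p_0]\to0$. Since $A_0\to0$, the hypothesis yields
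$$x\le(\theta+o(1))\frac\tau{\nu_i}+\frac\theta\mu\log\frac1{A_i},$$
uniformly in $i$. Inserting this in the other two cases of (15), we obtain
$$|R[p_{i+1}-p_i]|\le CA_i^{\eta}e^{-c\tau/\nu_i},\qquad|R[g-p_n]|\le CA_n^{\eta}.$$
The numbers $\tau/\nu_i$ with $i<n$ exceed $1$ and form a geometric progression. Hence $\sum_{i<n}e^{-c\tau/\nu_i}\le C$, and $|R[g]|\le o(1)+CA_0^\eta\to0$. ∎

### 3.4. Sharpness of the critical curve

Let $g$ now have period $\ell$, and write
$$g(t)=\sum_{k\in(2\pi/\ell)\mathbb Z}c_ke^{ikt}.$$
We say that $g$ is *of Gevrey class* if $|c_k|\le e^{-|k|^\gamma}$ for some $\gamma>0$ and all large $|k|$. Every real-analytic periodic function has this property.

Assume that $g$ is of Gevrey class and is not a trigonometric polynomial. Define
$$\Gamma(\tau)=\min_{k>0}\Big\{\frac{\mu\tau}k+\log^+\frac1{|c_k|}\Big\}.\tag{16}$$
We call a sequence $q\to1$ *regular* if $\liminf\Gamma(3\tau/2)/\Gamma(\tau)>1$ along it.

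**Lemma 3.8.** *As $q\to1$,*
$$c\,\tau^{\gamma/(1+\gamma)}\le\Gamma(\tau)=o(\tau),\qquad\Omega_g(q)\sim\frac{\delta\,\Gamma(\tau)}\mu.$$
*In particular $\Omega_g(q)\to0$. Moreover, regular sequences exist.*

*Proof.* The lower bound follows by minimizing $\mu\tau/k+k^\gamma$. Since $c_k\ne0$ for arbitrarily large $k$, we have $\Gamma(\tau)=o(\tau)$. If no sequence were regular, then $\Gamma(3\tau/2)/\Gamma(\tau)\to1$. This would give $\Gamma(\tau)=\tau^{o(1)}$, contradicting the lower bound.

Let $k>\nu$, and take a Fejér kernel on $\mathbb R$ with integral $1$ and sufficiently narrow spectrum. Integration against $e^{-ikt}$ times this kernel annihilates $B_\nu$ and sends $g$ to $c_k$. Hence $A_g(\nu)\ge|c_k|$. In the other direction, for $0<\eta<1$,
$$A_g(\nu)\le\sum_{|k|>\nu}|c_k|\le C_\eta\max_{k>\nu}|c_k|^{1-\eta},$$
with $C_\eta\ge1$. Therefore
$$(1-\eta)\Gamma(2\pi/\delta)-\log C_\eta\le\frac\mu\delta\,\Omega_g(q)\le\Gamma(2\pi/\delta).$$
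Finally, $\Gamma(2\pi/\delta)\sim\Gamma(\tau)$, because $\Gamma$ is increasing and $\Gamma(\tau)/\tau$ is nonincreasing. ∎

**Lemma 3.9.** *Fix $\theta_1>1$. Let $q\to1$, and let $X,k>0$ vary so that*
$$X=o(\tau),\qquad\log\tau=o(X),\qquad\log k=o(X),\qquad s_k:=\tau/k\le X/\theta_1.$$
*Then $W:=\int_0^Xf(s)e^{-iks}s^{i\tau}ds$ satisfies $|W|=e^{-\mu s_k+o(X)}$.*

*Proof.* Note that $k\geq\tau/X\to\infty$. The substitution $s=s_kz$ gives
$$W=s_k^{1+i\tau}\int_0^{X/s_k}e^{\tau\phi(z)}dz,$$
where
$$\phi(z)=\phi_0(z)+\tau^{-1}\log f(s_kz),\qquad\phi_0(z)=i(\log z-z).$$
We have $|\phi'-\phi_0'|\le\Lambda/k$, $\phi_0'(1)=0$ and $\phi_0''(1)=-i$. By Rouché's theorem, $\phi$ has a critical point $z_*=1+O(1/k)$. At this point
$$\tau\operatorname{Re}\phi(z_*)=\log f(s_k)+O(\tau/k^2)=-\mu s_k+o(X).$$

Fix a small $v_0\in\,]0,\theta_1-1[$ and put $z_\pm=z_*\pm v_0e^{-i\pi/4}$. Deform the path into four segments: from $0$ to $z_-$, from $z_-$ to $z_+$, horizontally to the line $\operatorname{Re}z=X/s_k$, and vertically to $X/s_k$. The new path lies in $|s|\le2X$, where $|\log f|\le2\Lambda X=o(\tau)$.

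On the second segment write $z=z_*+ve^{-i\pi/4}$. If $v_0$ is small, then $\operatorname{Re}(\phi(z)-\phi(z_*))\le-v^2/4$. After rescaling $v$ by $\sqrt\tau$, dominated convergence shows that this segment contributes a term of modulus
$$(1+o(1))\,s_k\sqrt{2\pi/\tau}\;e^{\tau\operatorname{Re}\phi(z_*)}=e^{-\mu s_k+o(X)}.$$

For the other segments we use $\operatorname{Re}\phi_0=\operatorname{Im}z-\arg z$. On the first, $|z|\le1-c$ and $\arg z\ge c$. On the last two, $\operatorname{Re}z\ge1+c$ and $\operatorname{Im}z\le0$, so that
$$\operatorname{Re}\phi_0\le-|\operatorname{Im}z|\,(1-1/\operatorname{Re}z).$$
The first and third segments thus contribute $O(e^{-c\tau})$. On the fourth, the integrand in the variable $s$ has modulus at most $f(X)e^{(\Lambda-ck)|\operatorname{Im}s|}$. Its contribution is therefore $O(f(X))$, and $f(X)=e^{-\mu X+o(X)}$. Both errors are negligible, since $X=o(\tau)$ and $s_k\le X/\theta_1$. ∎

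**Theorem 3.10** (Loss of transversality). *Let $g$ be periodic, of Gevrey class, and not a trigonometric polynomial. Let $q_n\to1$ be any regular sequence. For every $\theta\ge1$ and every $\xi\in[-\infty,\infty]$, there are $\omega_n\to0$ such that*
$$\omega_n\sim\theta\,\Omega_g(q_n),\qquad\xi_{q_n,\omega_n}\to\xi.$$
*The extremals then converge with defect $\xi$ if $\xi$ is finite, and are unbounded otherwise.*

*Proof.* Fix $1<\theta_1<\theta_2<2\theta_1$. We drop the index $n$ and write
$$\Gamma=\Gamma(\tau),\qquad X=\theta_1\Gamma/\mu,\qquad\mathcal J=[X,\theta_2X/\theta_1].$$
We shall prove that, with $\omega=\delta x$,
$$\max_{x\in\mathcal J}Q_+(T)\to+\infty,\qquad\min_{x\in\mathcal J}Q_+(T)\to-\infty.\tag{17}$$

*Step 1: the leading term.* Apply Lemma 3.6, with $j=1$ and $\beta=7/4$, to each function $e^{ikt}$ and to $a\in\{x,x-T\}$. Replacing the upper limit $a$ of the integrals by $X$ costs $O(f(X))$. After summation over $k$, the terms with $m=0$ cancel in the difference. Uniformly for $x\in\mathcal J$, we get
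$$\Sigma_g(x)-\Sigma_g(x-T)=2\operatorname{Re}\big[(x^{-i\tau}-(x-T)^{-i\tau})P(x)\big]+O(\mathcal E),\tag{18}$$
where
$$P(x)=\int_0^Xf(s)g(x-s)s^{i\tau}ds,\qquad\mathcal E=f(X)+\sum_{k>0}|c_k|e^{-3\mu\tau/(2k)}.$$
Here we used that $f(s)\le e^{-6\mu s/7}$ on $[0,2X]$, which follows from (13).

We have $f(X)=e^{-(\theta_1+o(1))\Gamma}$. For $0<\eta<1$, definition (16) gives
$$|c_k|e^{-3\mu\tau/(2k)}\le C|c_k|^\eta e^{-(1-\eta)\Gamma(3\tau/2)}.$$
Taking $\eta$ small and using regularity, we find that $\mathcal E\le e^{-(1+c)\Gamma}$.

*Step 2: a lower bound for $P$.* Let $k$ attain the minimum in (16). Then $\tau/k\le\Gamma/\mu=X/\theta_1$, so $k\to\infty$, and $k^\gamma\le\Gamma$. By Lemma 3.8, the hypotheses of Lemma 3.9 are satisfied.

The function $P$ has period $\ell$, and its Fourier coefficient at the frequency $k$ is $c_kW$. Hence
$$\|P\|\ge|c_k|e^{-\mu\tau/k+o(\Gamma)}=e^{-(1+o(1))\Gamma}.$$
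In particular $\mathcal E=o(\|P\|)$.

*Step 3: choice of the phases.* Choose $x_*\in[0,\ell[$ with $|P(x_*)|=\|P\|$. We claim that the pairs
$$\big(x^{-i\tau},(x-T)^{-i\tau}\big),\qquad x\in(x_*+\ell\mathbb Z)\cap\mathcal J,$$
become equidistributed on the two-dimensional torus.

Let $(m_1,m_2)\in\mathbb Z^2\setminus\{0\}$. On $\mathcal J$, the $j$th derivative of
$$\tau\big(m_1\log x+m_2\log(x-T)\big)$$
has modulus $\asymp FX^{-j}$, where $F=\tau$ if $m_1+m_2\ne0$ and $F=\tau/X$ otherwise. By Lemma 3.8, $F\to\infty$ and $F=O(X^{1+1/\gamma})$. Lemma 2.4 with $l+2>1+1/\gamma$ shows that the corresponding exponential sum is $o(X)$. The number of terms is $\asymp X$, so Weyl's criterion proves the claim.

We can therefore choose such a point $x$ for which both $x^{-i\tau}P(x_*)$ and $-(x-T)^{-i\tau}P(x_*)$ have argument in $]-\pi/3,\pi/3[$. Then (18) is at least $\|P\|$. Since $f(x)\le f(X)$, formula (14) gives
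$$Q_+(T)\ge e^{(\theta_1-1-o(1))\Gamma}\to+\infty.$$
The opposite choice of phases gives the second half of (17).

*Step 4: conclusion.* For fixed $q$, the number $\xi_{q,\omega}$ depends continuously on $\omega$. By (17), its range over $x\in\mathcal J$ eventually contains any prescribed bounded interval. Take $\theta_1=\theta+1/i$ and $\theta_2=\theta+2/i$, and let $i$ tend to infinity sufficiently slowly with $n$. Since $\Omega_g\sim\delta\Gamma/\mu$, this produces the required $\omega_n$. The last assertion follows from Theorem 3.5. ∎

**Corollary 3.11.** *For a periodic target of Gevrey class, the extremals converge to the classical minimizer along every sequence $(q,\omega)\to(1,0)$ if and only if the target is a trigonometric polynomial.*

*Proof.* If $g\in B_\nu$ with $\nu>0$, then $\Omega_g\ge2\pi/\nu$, and Theorem 3.7 applies to every sequence. The converse is Theorem 3.10. ∎

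**Corollary 3.12** (The critical parabola). *Let $0<d<\infty$. Suppose that $g$ is bounded and holomorphic in $|\operatorname{Im}t|<d'$ for every $d'<d$.*

1. *If $(q,\omega)\to(1,0)$ and $\limsup\omega^2/(1-q)<8\pi d/\mu$, then the extremals converge to the classical minimizer.*
2. *Suppose also that $g$ is periodic and $d$ is maximal. For every $\kappa\ge8\pi d/\mu$ and $\xi\in[-\infty,\infty]$, there is a sequence $(q,\omega)\to(1,0)$ with $\omega^2/(1-q)\to\kappa$ and $\xi_{q,\omega}\to\xi$.*

*Proof.* By Lemma 2.2, $\Omega_g(q)\ge\sqrt{8\pi d'\delta/\mu}-O(\delta)$ for each $d'<d$. Assertion 1 follows from Theorem 3.7.

In assertion 2 we have $d=\liminf_{k\to\infty}k^{-1}\log(1/|c_k|)$. Hence $\Gamma(\tau)\ge(2-o(1))\sqrt{\mu d\tau}$. Choose frequencies $k_n\to\infty$ realizing the lower limit, and define $q_n$ by $\tau_n=dk_n^2/\mu$. Testing (16) with $k_n$ gives $\Gamma(\tau_n)\sim2\sqrt{\mu d\tau_n}$. The sequence $q_n$ is therefore regular, and $\Omega_g(q_n)^2/(1-q_n)\to8\pi d/\mu$. Now apply Theorem 3.10. ∎

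**Remark 3.13.** The failure above the curve cannot occur along every sequence. If $T=\sigma^n(0)$ for some $n$, the tails in (2) cancel and $Q_+(T)$ is an ordinary Riemann sum. Along such parameters, $\xi_{q,\omega}\to0$.

**Remark 3.14.** Formula (16) has a simple interpretation. The time step decreases from $\omega$ to $0$, and it equals the period of the harmonic $c_ke^{ikt}$ at the time $t_k=(\omega-2\pi/k)/\delta$. There the orbits of $0$ and $T$ sample this harmonic at different phases, and the discrepancy enters $R[g]$ with a factor of about $e^{\mu t_k}$. The equation $|c_k|e^{\mu t_k}=1$ describes a straight line in the $(q,\omega)$-plane. Asymptotically, the critical curve is the lower envelope of these lines.

## 4. Illustrative examples and applications

**Example 4.1.** In the model of [10], take $\alpha=r=2$ and the seasonal target
$$g(t)=\frac{\sinh1}{\cosh1-\cos t}=\sum_{k\in\mathbb Z}e^{-|k|}e^{ikt}.$$
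Here $S=0$, $\rho=\mu=d=1$, and $\sqrt{8\pi}=5.013\ldots$. Along $\omega=5\sqrt{1-q}$ the extremals converge to the classical minimizer $y_0$.

For any $\xi\in\mathbb R$, however, there is a sequence with $\omega\sim5.1\sqrt{1-q}$ along which they converge on $[0,T[$ to
$$y_\xi(t)=y_0(t)+\xi\,\frac{e^{2t}+2e^{-t}}{2(e^{2T}-e^{-T})}.$$
Every one of these extremals satisfies $Dy(T)=0$, but the limit has $y_\xi'(T)=\xi$.

**Example 4.2.** Let $g(t)=\sum_{k\in\mathbb Z}e^{-|k|^\gamma}e^{ikt}$ with $\gamma>0$. Minimizing in (16) shows that every sequence $q\to1$ is regular, and that
$$\Omega_g(q)\sim2\pi\Big(1+\frac1\gamma\Big)\Big(\frac{\gamma(1-q)}{2\pi\mu}\Big)^{1/(1+\gamma)}.$$
Thus every exponent in $]0,1[$ occurs in a sharp threshold. For $\gamma>1$ the target is entire, and transversality can still be lost.

**Example 4.3.** For $n\ge1$, let $C^n_b$ be the Banach space of real functions with bounded continuous derivatives up to order $n$. If $g\in C^n_b$, Lemma 2.2 gives $\Omega_g(q)\ge(n/\mu-o(1))\,\delta\log(1/\delta)$. The extremals therefore converge to the classical minimizer whenever
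$$\limsup\frac{\omega}{(1-q)\,|\log(1-q)|}<\frac n\mu.$$

The constant $n/\mu$ is best possible. To see this, fix $\kappa>n/\mu$ and any sequence $q\to1$. Near $x=\kappa\log(1/\delta)$, the derivative of $\tau\log(x/(x-T))$ tends to $-\infty$. We may thus choose $x=\kappa\log(1/\delta)+o(1)$ so that this quantity is an odd multiple of $\pi$.

Let $\chi\ge0$ be a nonzero smooth function supported in $[1,2]$, and define $p$ by
$$p(x-s)=\chi(s)\cos\big(\tau\log(s/x)\big).$$
The cosine equals $1$ at the points $q^jx$ and $-1$ at the points $q^j(x-T)$. Hence
$$\Sigma_p(x)-\Sigma_p(x-T)\to2\int_1^2\chi(s)e^{-\mu s}ds>0.$$
By (13) and (14), $R[p]=\delta^{-\mu\kappa+o(1)}$, whereas $\|p\|_{C_b^n}=O(\delta^{-n})$. So the norms of $R$ on $C^n_b$ tend to infinity. By the Banach–Steinhaus theorem and Theorem 3.5, the extremals are unbounded along this sequence for a residual set of targets in $C^n_b$.

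## 5. Conclusions

For the adjustment model with a convex end-point cost, every finite limit of Hahn extremals satisfies the classical Euler–Lagrange equation, but it need not satisfy the classical transversality conditions. The possible limits form the one-parameter family (6)–(7). Below the curve (1) only the classical minimizer occurs. For periodic Gevrey targets other than trigonometric polynomials, the whole family occurs as soon as the parameters reach that curve asymptotically. The curve depends neither on the horizon $T$ nor on the end-point cost $S$.

Two questions remain open. We do not know whether Theorem 3.10 extends to all smooth periodic targets, since its proof uses the growth of $\Gamma$ provided by the Gevrey condition. It would also be interesting to find the critical curve when the Euler–Lagrange equation is nonlinear.

## References

1. M.H. Annaby, A.E. Hamza and K.A. Aldwoah, *Hahn difference operator and associated Jackson–Nörlund integrals*, J. Optim. Theory Appl. 154 (2012), 133–153.
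2. N.I. Achieser, *Theory of Approximation*, Ungar, New York, 1956.
3. P.L. Butzer, G. Schmeisser and R.L. Stens, *The distance between the general Poisson summation formula and that for bandlimited functions; applications to quadrature formulae*, arXiv:1605.01308.
4. K. Castillo and Â. Macedo, *On a measure-theoretic reading of β-Grüss-type inequalities*, arXiv:2607.06439.
5. A. Duval and J. Roques, *Familles fuchsiennes d'équations aux (q-)différences et confluence*, arXiv:0706.3627.
6. M.R. Eslahchi and M. Masjed-Jamei, *On q-interpolation formulae and their applications*, Electron. Trans. Numer. Anal. 45 (2016), 58–74.
7. S.W. Graham and G. Kolesnik, *Van der Corput's Method of Exponential Sums*, Cambridge University Press, 1991.
8. W. Hahn, *Über Orthogonalpolynome, die q-Differenzengleichungen genügen*, Math. Nachr. 2 (1949), 4–34.
9. E. Hairer, C. Lubich and G. Wanner, *Geometric Numerical Integration*, 2nd ed., Springer, Berlin, 2006.
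10. A.B. Malinowska and N. Martins, *Generalized transversality conditions for the Hahn quantum variational calculus*, arXiv:1202.0176.
11. A.B. Malinowska and D.F.M. Torres, *The Hahn quantum variational calculus*, J. Optim. Theory Appl. 147 (2010), 419–442.
12. F.W.J. Olver, *Asymptotics and Special Functions*, Academic Press, New York, 1974.
13. U. Selvi and D. Sağlam, *Space curves in Hahn calculus: rotation structure, a fundamental theorem, and q-deformed invariants at the fixed point*, arXiv:2610.33084.
14. L.N. Trefethen and J.A.C. Weideman, *The exponentially convergent trapezoidal rule*, SIAM Rev. 56 (2014), 385–458.
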